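# Lipschitz continuity of the approximate efficient map in smooth Levitin–Polyak well-posed vector optimization: a sharp threshold at four criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Lalitha and Chatterjee characterized Levitin–Polyak (LP) well-posedness through the upper semicontinuity of an approximate efficient map, and asked about its Lipschitz and Aubin continuity. We study this question at positive tolerances for $C^\infty$ objectives with $m$ variables and $p$ criteria. For an LP well-posed problem on a polyhedron, the tolerances at which the Aubin property fails form a set of Hausdorff dimension at most $\frac12\max\{0,\min\{m-1,p-2,2\}\}$. The bound is attained by quasiconvex problems on a box with the Pareto order. If $p\le3$ or $m\le2$, the map is therefore Lipschitz near almost every small tolerance. For all other $m$ and $p$, the Aubin property can fail at every tolerance in $]0,1]$. For $m,p\ge4$, we also construct an unconstrained LP well-posed problem with $C^\infty$, strictly convex, coercive criteria whose approximate efficient map is discontinuous at every dyadic rational in $]0,1]$.

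**Keywords** Levitin–Polyak well-posedness · Quasiconvexity · Approximate efficiency · Aubin property · Morse–Sard theorem

**Mathematics Subject Classification** 49K40 · 49J53 · 90C26 · 90C29

## 1 Introduction

Tykhonov [18] called a minimization problem well-posed when its minimizing sequences converge to its solution. Levitin and Polyak [13] admitted sequences that are only asymptotically feasible. Vector versions of these notions appear in [10,14], among other places.

Lalitha and Chatterjee [12] based LP well-posedness on the distance to the set of minimal values. Their *approximate efficient map* $D$ assigns to $\varepsilon\ge0$ the points within $\varepsilon$ of the feasible set whose values are within $\varepsilon$ of a minimal value. When the efficient set is compact, they proved that LP well-posedness is equivalent to upper semicontinuity of $D$ at zero. Their concluding section asks for characterizations through other kinds of continuity, including Lipschitz and Aubin continuity.

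Lipschitz continuity at zero is too much to expect, since minimizing $x^2$ on $\mathbb R$ gives $D(\varepsilon)=[-\sqrt\varepsilon,\sqrt\varepsilon]$. At positive tolerances the evidence is more favourable. Approximate solutions of scalar convex problems have Lipschitz behaviour by the work of Attouch and Wets [1]. For semialgebraic data, Ioffe's Sard theorem [11] gives the Aubin property of $D$ at all but finitely many tolerances.

For $C^\infty$ data, the closest results that we know concern critical values of distance and minimum functions. Rifford [16] proved a Sard theorem for the distance to a smooth submanifold, and Barbet et al. [3] treated minima of smoothly parametrized families. These results do not cover our problem, because the set of minimal values of a smooth problem can have a very irregular boundary. For the distance to an arbitrary compact subset of $\mathbb R^p$, Fu [8] bounded the dimension of the critical values by $(p-1)/2$, and Ferry [7] showed that they can fill an interval when $p=4$. These are critical values in a generalized sense. They do not obstruct Lipschitz continuity, since the $\varepsilon$-neighbourhood of any set is Lipschitz in $\varepsilon$. The irregularity studied here comes from composing the distance with the map that generates the minimal values.

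We determine the largest possible dimension of the set of bad tolerances for every $m$ and $p$. The upper bound requires no convexity and holds for every ordering cone, while the matching examples are quasiconvex. With four criteria and four variables, even smoothness, strict convexity, coercivity and LP well-posedness together do not make $D$ continuous on any subinterval of $]0,1]$.

Several tools are borrowed. The upper bound uses the decomposition by order of vanishing from the standard proof of Sard's theorem [15]. The examples use Whitney's idea of placing critical values on a Cantor set [19], and the device of adding two thin sets of critical values, as in Grinberg [9].

Section 2 fixes the notation, and Sect. 3 proves the upper bound. Section 4 contains a test for bad tolerances and three auxiliary functions. The quasiconvex and strictly convex examples are given in Sects. 5 and 6. Section 7 concludes.

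## 2 Preliminaries

All norms are Euclidean, and *smooth* means $C^\infty$. Let $C\subseteq\mathbb R^p$ be a closed, convex, pointed cone with nonempty interior, and write $y\le y'$ when $y'-y\in C$. We study
$$\text{(P)}\qquad \min_{x\in S}f(x),$$
where $S\subseteq\mathbb R^m$ is closed and $f:\mathbb R^m\to\mathbb R^p$ is continuous. The sets of minimal values and of efficient solutions are
$$M:=\{y\in f(S):(f(S)-y)\cap(-C)=\{0\}\},\qquad \operatorname{Eff}(f,S):=S\cap f^{-1}(M).$$
They are assumed to be nonempty. For $C=\mathbb R^p_+$, a map with quasiconvex components is quasi $C$-convex in the sense used in [12]. A real function is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$.

With $B(0,\varepsilon)$ denoting the closed ball of the relevant space, put
$$D(\varepsilon):=\{x\in S+B(0,\varepsilon):f(x)\in M+B(0,\varepsilon)\}.$$
If $M$ is closed, then
$$D(\varepsilon)=\{x:\mu(x)\le\varepsilon\},\qquad \mu(x):=\max\{d(x,S),\,d(f(x),M)\}.$$

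**Definition 2.1** [12] Problem (P) is *LP well-posed* if, whenever $\varepsilon_k>0$, $\varepsilon_k\to0$ and $x_k\in D(\varepsilon_k)$, the sequence $\{x_k\}$ has a cluster point in $\operatorname{Eff}(f,S)$.

**Definition 2.2** (see [17]) Let $\varepsilon>0$ and $x\in D(\varepsilon)$. The map $D$ has the *Aubin property* at $(\varepsilon,x)$ if there are $L>0$ and a neighbourhood $V$ of $x$ such that
$$D(\varepsilon')\cap V\subseteq D(\varepsilon'')+B(0,L|\varepsilon'-\varepsilon''|)$$
for all $\varepsilon',\varepsilon''$ near $\varepsilon$. It is *Lipschitz near* $\varepsilon$ if this holds with $V=\mathbb R^m$. It is *lower semicontinuous* at $\varepsilon$ if $d(x,D(\varepsilon'))\to0$ as $\varepsilon'\to\varepsilon$, for every $x\in D(\varepsilon)$.

We call $\varepsilon>0$ a *singular tolerance* if the Aubin property fails at $(\varepsilon,x)$ for some $x\in D(\varepsilon)$. The set of singular tolerances is denoted by $\Sigma$.

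**Lemma 2.1**

(i) If (P) is LP well-posed, then $M$ is compact, and there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the map $D$ is Lipschitz near $\varepsilon$ exactly when $\varepsilon\notin\Sigma$.

(ii) If $\operatorname{Eff}(f,S)$ is compact, and either $S$ is bounded or a component of $f$ is coercive, then (P) is LP well-posed.

*Proof* (i) Definition 2.1 applies to every sequence of efficient solutions. Hence $\operatorname{Eff}(f,S)$ and $M$ are compact. Some $D(\varepsilon_0)$ is compact, for otherwise there are $x_k\in D(1/k)$ with $\|x_k\|>k$.

Let $\varepsilon<\varepsilon_0$ be nonsingular. Cover $D(\varepsilon)$ by finitely many open neighbourhoods from Definition 2.2. By compactness they cover $D(\varepsilon')$ for $\varepsilon'$ near $\varepsilon$, so $D$ is Lipschitz near $\varepsilon$. The converse is immediate.

(ii) A sequence as in Definition 2.1 is bounded, and $\mu$ vanishes at its cluster points. □

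We write $\dim_H$ for Hausdorff dimension, with $\dim_H\emptyset=0$. The dimension of a countable union is the supremum of the dimensions. We use the following consequence of [6, Theorem 3.4.3]. Manifolds are second countable and without boundary.

**Lemma 2.2** The critical values of a smooth real function on a finite-dimensional smooth manifold form a set of Hausdorff dimension zero.

## 3 An upper bound for the set of singular tolerances

We begin with a first-order condition, obtained by the usual penalization argument of metric regularity theory.

**Lemma 3.1** Let $f$ be smooth, $M$ closed and $\varepsilon\in\Sigma$. There are $x\in\mathbb R^m$, a point $y\in M$ nearest to $f(x)$, and a unit vector $n$ with $f(x)=y+\varepsilon n$, such that one of the following holds:

(i) $f'(x)^Tn=0$;

(ii) there are $\lambda\in\,]0,1[$ and a point $a\in S$ nearest to $x$ such that $\|x-a\|=\varepsilon$ and
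$$\lambda\,\frac{x-a}{\varepsilon}+(1-\lambda)f'(x)^Tn=0.$$

*Proof* Suppose that the Aubin property fails at $(\varepsilon,x)$. There are $x_k\to x$ and positive numbers $\varepsilon_k',\varepsilon_k''$ within $k^{-2}$ of $\varepsilon$ such that
$$x_k\in D(\varepsilon_k'),\qquad d(x_k,D(\varepsilon_k''))>k|\varepsilon_k'-\varepsilon_k''|.$$
Thus $\varepsilon_k''<\mu(x_k)\le\varepsilon_k'$ and $\mu(x)=\varepsilon$.

Let $z_k$ minimize $\max\{\mu(z),\varepsilon_k''\}+\|z-x_k\|/k$. Comparison with $x_k$ gives $\|z_k-x_k\|\le k(\varepsilon_k'-\varepsilon_k'')$. Hence $z_k\to x$ and $\mu(z_k)>\varepsilon_k''$. It follows that
$$\mu(z)\ge\mu(z_k)-\|z-z_k\|/k\qquad\text{for }z\text{ near }z_k.$$

Choose $a_k\in S$ nearest to $z_k$ and $y_k\in M$ nearest to $f(z_k)$. The function $\max\{\|z-a_k\|,\|f(z)-y_k\|\}$ majorizes $\mu$ and equals it at $z_k$, so it satisfies the same inequality. Its active terms are positive, and hence smooth near $z_k$. Some convex combination of their gradients at $z_k$ has norm at most $1/k$. Otherwise, a small step against the shortest such combination would violate the inequality.

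Pass to a subsequence along which the active terms are the same and the weights, $a_k$ and $y_k$ converge. In the limit the active terms equal $\varepsilon$ and the combination vanishes. The gradient of the first term is a unit vector, so its limiting weight $\lambda$ is less than one. The cases $\lambda=0$ and $\lambda>0$ give (i) and (ii). □

The next lemma is the Sard-type estimate behind the upper bound.

**Lemma 3.2** Let $W$ be a smooth manifold, let $F:W\to\mathbb R^p$ and $r:W\to\mathbb R$ be smooth, let $Z\subseteq W$, and let $q\ge0$ be an integer. Suppose that every $z\in Z$ admits $\nu_z\in\mathbb R^p$ and $K_z>0$ such that

(i) $\operatorname{rank}dF(z)\le q+1$;

(ii) $dr(z)=-\langle\nu_z,dF(z)\rangle$;

(iii) $\langle\nu_z,F(z')-F(z)\rangle\le K_z\|F(z')-F(z)\|^2$ for all $z'\in Z$.

Then $\dim_H r(Z)\le q/2$.

*Proof* We use induction on $\dim W$, the zero-dimensional case being trivial. The hypotheses pass to subsets of $Z$ and to submanifolds of $W$. Lemma 2.2 disposes of the points where $dr=0$. After a countable decomposition, we may assume that, on $Z$, we have $dr\ne0$, the rank of $dF$ is a constant $\rho\in\{1,\dots,q+1\}$, and $\|\nu_z\|$ and $K_z$ are bounded.

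Fix $z_0\in Z$. By (ii), we can choose $\rho-1$ components $s_2,\dots,s_\rho$ of $F$ whose differentials, together with that of $s_1:=r$, are independent at $z_0$. Complete $s=(s_1,\dots,s_\rho)$ to a chart $(s,t)$. Countably many such charts cover $Z$. We may therefore assume that $W$ is an open cube in these coordinates and that each derivative of $F$ is bounded.

At each point of $Z$, the independent forms $ds_1,\dots,ds_\rho$ belong to the $\rho$-dimensional span of $dF_1,\dots,dF_p$. They are a basis of it, and consequently $\partial_tF=0$ on $Z$.

Let $Z_0$ consist of the points of $Z$ at which all derivatives of $\partial_tF$ vanish as well. If there is no variable $t$, take $Z_0=Z$. Every point of $Z\setminus Z_0$ lies on one of the countably many hypersurfaces $\{G=0,\ dG\ne0\}$, where $G$ is an entry of $\partial_tF$ or a partial derivative of one. The induction hypothesis applies to these hypersurfaces. It remains to treat $Z_0$.

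Fix an integer $k\ge2$, and let $z=(s,t)$ and $z'=(s',t')$ belong to $Z_0$. Below, $L$ denotes constants independent of $z,z'$. The segment from $(s',t)$ to $(s',t')$ stays within $\|z'-z\|$ of $z$, where $\partial_tF$ vanishes to infinite order. Taylor's formula gives
$$\|F(z')-F(z)-\partial_sF(z)(s'-s)\|\le L\big(\|s'-s\|^2+\|z'-z\|^k\big).$$
By (ii), $\langle\nu_z,\partial_sF(z)(s'-s)\rangle=s_1-s_1'$. Applying (iii), and then exchanging $z$ and $z'$, we obtain
$$|s_1-s_1'|\le L\big(\|s'-s\|^2+\|z'-z\|^k\big).$$
When $\|z'-z\|$ is small, the term $|s_1-s_1'|^2$ can be absorbed on the left. Thus
$$|r(z)-r(z')|\le L\Big(\sum_{j=2}^{\rho}|s_j-s_j'|^2+\|z-z'\|^k\Big).\tag{1}$$

For small $\delta>0$, cover $W$ by $O(\delta^{-(\rho-1)-2\dim W/k})$ sets of diameter at most $\delta^{2/k}$, on each of which $s_2,\dots,s_\rho$ vary by at most $\delta$. By (1), the same number of intervals of length $O(\delta^2)$ covers $r(Z_0)$. Hence
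$$\dim_H r(Z_0)\le\frac{\rho-1}{2}+\frac{\dim W}{k}.$$
Letting $k\to\infty$ completes the proof. □

From now on, put
$$q(m,p):=\max\{0,\min\{m-1,\,p-2,\,2\}\}.$$

**Theorem 3.1** Suppose that

(i) $S$ is closed and is a countable union of smooth submanifolds of $\mathbb R^m$;

(ii) $M$ is closed;

(iii) $f$ is smooth.

Then $\dim_H\Sigma\le q(m,p)/2$.

*Proof* Write $q=q(m,p)$. There is nothing to prove if $q=2$. Otherwise $\min\{m,p-1\}\le q+1$.

Let $S=\bigcup_jS_j$ as in (i). If $x'\in S_j$ is efficient, the differential of $f|_{S_j}$ at $x'$ is not surjective, because a minimal value is not interior to $f(S)$. Its rank is therefore at most $q+1$.

Consider first the tolerances that satisfy Lemma 3.1(ii). Write $y=f(x')$ with $x'$ efficient. It suffices to treat those with $a\in S_i$ and $x'\in S_j$, for fixed $i,j$. On the manifold
$$W=\{(x,a,x',\lambda)\in\mathbb R^m\times S_i\times S_j\times\,]0,1[\ :\ x\ne a,\ f(x)\ne f(x')\}$$
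define
$$F=f(x'),\qquad r=\lambda\|x-a\|+(1-\lambda)\|f(x)-f(x')\|.$$
Let $Z$ be the set of quadruples supplied by these tolerances. At each of them $r=\varepsilon$. The derivative of $r$ in $x$ vanishes by Lemma 3.1(ii). The derivative in $a$ vanishes because $a$ is a nearest point. The derivative in $\lambda$ vanishes because the two distances are equal. Thus Lemma 3.2(ii) holds with $\nu=(1-\lambda)n$.

For $y'\in M$, squaring the inequality $\|y+\varepsilon n-y'\|\ge\varepsilon$ yields
$$\langle n,y'-y\rangle\le\|y'-y\|^2/(2\varepsilon).$$
Since $F(Z)\subseteq M$, Lemma 3.2(iii) holds too. Hence $\dim_H r(Z)\le q/2$.

For the tolerances that satisfy Lemma 3.1(i), the same argument applies with $r=\|f(x)-f(x')\|$ and with the variables $a,\lambda$ omitted. □

Condition (i) holds for $\mathbb R^m$, for polyhedra and for closed semialgebraic sets. Lemma 2.1 now gives the following consequence.

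**Corollary 3.1** Let (P) be LP well-posed and satisfy (i) and (iii) of Theorem 3.1. If $p\le3$ or $m\le2$, there is $\varepsilon_0>0$ such that $D$ is Lipschitz near every point of $]0,\varepsilon_0[$ outside a relatively closed set of Hausdorff dimension at most $1/2$.

**Remark 3.1** Let $S=\mathbb R^m$ and $C=\mathbb R^p_+$, and let all criteria be smooth and *strongly* convex. Then $\dim_H\Sigma=0$ for all $m$ and $p$. Indeed, the efficient solutions are the minimizers $x(\lambda)$ of $\sum_i\lambda_if_i$, with $\lambda$ in the unit simplex. They depend smoothly on $\lambda$ by the implicit function theorem. Only case (i) of Lemma 3.1 can occur. Each singular tolerance is therefore a critical value of $\|f(x)-f(x(\lambda))\|$, with $\lambda$ restricted to a relatively open face, and Lemma 2.2 applies. This is the smoothly parametrized situation of [3,16].

## 4 A test for singular tolerances and three auxiliary functions

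The following lemma is a partial converse of Lemma 3.1.

**Lemma 4.1** Let $f$ be smooth and $M$ compact. Suppose that $x\in S$, $y\in M$, a unit vector $n$ and numbers $\varepsilon,K>0$ satisfy

(i) $f(x)=y+\varepsilon n$ and $2K\varepsilon<1$;

(ii) $\langle n,y'-y\rangle\le K\|y'-y\|^2$ for all $y'\in M$;

(iii) $f'(x)^Tn=0$.

Then $x\in D(\varepsilon)$, and there is $c>0$ such that
$$d(x,D(\varepsilon'))\ge c\sqrt{\varepsilon-\varepsilon'}\qquad(0\le\varepsilon'<\varepsilon).\tag{2}$$
In particular, $\varepsilon\in\Sigma$. Suppose in addition that

(iv) $x$ is a local minimizer of $\langle n,f\rangle$ on $\mathbb R^m$, and $y$ is a local maximizer of $\langle n,\cdot\rangle$ on $M$.

Then $D$ is not lower semicontinuous at $\varepsilon$.

*Proof* For $t>0$ and $y'\in M$, condition (ii) gives
$$\|y+tn-y'\|^2\ge t^2+(1-2Kt)\|y'-y\|^2.$$
Taking $t=\varepsilon$ shows that $y$ is the unique point of $M$ nearest to $f(x)$, and that $\mu(x)=\varepsilon$. Taking $t=1/(2K)$ shows that $d(y+tn,M)\ge t$, so
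$$\mu(x')\ge t-\|f(x')-y-tn\|.$$
The right side is smooth near $x$. At $x$ it equals $\varepsilon$ and has zero gradient. Hence $\mu(x')\ge\varepsilon-L\|x'-x\|^2$ on some ball $\|x'-x\|\le\delta$. Therefore $d(x,D(\varepsilon'))\ge\min\{\delta,\sqrt{(\varepsilon-\varepsilon')/L}\}$, which implies (2).

As $x'\to x$, the points $y'\in M$ nearest to $f(x')$ tend to $y$. Under (iv), it follows that
$$\mu(x')\ge\langle n,f(x')-y'\rangle\ge\langle n,f(x)-y\rangle=\varepsilon$$
on a neighbourhood of $x$. This neighbourhood misses $D(\varepsilon')$ for every $\varepsilon'<\varepsilon$. □

**Remark 4.1** Multiplying $f$ by $t>0$ preserves the hypotheses, with $\varepsilon$ and $K$ replaced by $t\varepsilon$ and $K/t$. For the Pareto order, replacing a criterion $f_i$ by $k$ copies of $f_i/\sqrt k$ changes neither the efficient set nor $D$. We can thus rescale the tolerances and increase the number of criteria.

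We next split binary expansions into two parts. Divide the positive integers into consecutive blocks, the $k$th of length $2k+4$. This block runs from $k^2+3k-3$ to $k^2+5k$. Assign its first $k$ positions to a set $I_1$, the next $k$ to $I_2$, and the last four to $I_0$.

Fix $q\in\{1,2\}$. Let $\Omega$ be the set of $0$–$1$ sequences $\omega$ that vanish outside $I_0\cup\dots\cup I_q$. For $l\ge1$, let $\Omega_l$ consist of those that also vanish at the positions $i\le l$. Define
$$a^\omega=\sum_{i\notin I_0}\omega_i2^{-i},\qquad b^\omega=\sum_{i\in I_0}\omega_i2^{-i},\qquad E_l=\{2^{1-l}-a^\omega-b^\omega:\omega\in\Omega_l\}.$$
We call $\omega$ *terminal* if $\omega_i=1$ for all large $i$.

If $q=2$, then $E_l=[2^{-l},2^{1-l}]$, and every dyadic rational in $[2^{-l},2^{1-l}[$ comes from a terminal sequence.

If $q=1$, then $E_l\subseteq[2^{-l},2^{1-l}]$ and $\dim_HE_l\ge1/2$. Indeed, $I_0\cup I_1$ has density $1/2$. Choosing the free digits by fair coin tosses gives a measure on $E_l$ for which intervals of length $2^{-i}$ have mass at most $2^{-i/2+o(i)}$. The mass distribution principle [5] gives the claim.

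The numbers $a^\omega$ will be heights of points on the boundary of $M$.

**Lemma 4.2** There are points $u^\omega\in[0,\frac12]^q$, $\omega\in\Omega$, and a continuous function $h:\mathbb R^q\to[0,1]$ with compact support such that

(i) $h(u^\omega)=a^\omega$, and $h(u)\le a^\omega+128\|u-u^\omega\|^2$ for all $u$;

(ii) $\sup_{\omega\in\Omega_l}\|u^\omega\|\to0$ as $l\to\infty$;

(iii) if $\omega$ is terminal, then $u^\omega$ is a local maximizer of $h$.

*Proof* Put $\sigma_k=2^{-(k^2+3k)/2}$, so that $\sigma_{k-1}=2^{k+1}\sigma_k$. Let $n_{jk}(\omega)\in\{0,\dots,2^k-1\}$ be the integer whose binary digits are the entries of $\omega$ in the part of block $k$ that belongs to $I_j$. Set
$$u^\omega_j=\sum_{k\ge1}\sigma_kn_{jk}(\omega),\qquad j=1,\dots,q.$$
Since $(2^k-1)\sigma_k\le(\sigma_{k-1}-\sigma_k)/2$, the terms after the $k$th sum to at most $\sigma_k/2$. This proves (ii) and the inclusion $u^\omega\in[0,\frac12]^q$.

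If the first difference between $\omega$ and $\omega'$ outside $I_0$ occurs in block $k$, then
$$\|u^\omega-u^{\omega'}\|\ge\sigma_k/2,\qquad |a^\omega-a^{\omega'}|\le2^{-(k^2+3k-4)}=16\sigma_k^2.$$
Consequently, for all $\omega,\omega'$,
$$|a^\omega-a^{\omega'}|\le64\|u^\omega-u^{\omega'}\|^2.\tag{3}$$
Define
$$h(u)=\max\Big\{0,\ \sup_{\omega'\in\Omega}\big(a^{\omega'}-128\|u-u^{\omega'}\|^2\big)\Big\}.$$
This function is locally Lipschitz and has compact support. Assertion (i) follows from (3) and $\|u^\omega-u^{\omega'}\|^2\le2\|u-u^\omega\|^2+2\|u-u^{\omega'}\|^2$.

For (iii), suppose that $\omega$ consists of ones after block $k$, and let $\|u-u^\omega\|\le\sigma_k/8$. If $\omega'$ agrees with $\omega$ outside $I_0$ in the first $k$ blocks, then $a^{\omega'}\le a^\omega$. Otherwise $\|u^\omega-u^{\omega'}\|\ge\sigma_k/2$, and so $\|u-u^{\omega'}\|\ge\frac34\|u^\omega-u^{\omega'}\|$. In that case (3) gives $a^{\omega'}-128\|u-u^{\omega'}\|^2\le a^\omega$. Hence $h(u)\le a^\omega$. □

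The positions in $I_0$ are sparse enough for the numbers $b^\omega$ to be encoded in the critical values of a smooth function of one variable. Such sets of critical values are studied in general in [4]. We need an explicit version with estimates uniform in $l$. Put $J_l=[1/(l+1),1/l]$.

**Lemma 4.3** There is a smooth nondecreasing function $\zeta:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$, such that

(i) $|\zeta''|\le Ll^42^{-l}$ on $J_l$, with $L$ independent of $l$;

(ii) for every $l$ and $\omega\in\Omega_l$, some $v\in J_l$ satisfies $\zeta(v)=2^{1-l}-b^\omega$ and $\zeta'(v)=0$.

Either one of the following can be required in addition:

(A) $\zeta$ is strictly increasing on $[0,1]$;

(B) for terminal $\omega$, the point $v$ in (ii) can be chosen so that $\zeta$ is constant near $v$.

*Proof* Fix $l$, and let $i_1<i_2<\cdots$ be the elements of $I_0$ above $l$. The first $k$ of them meet at least $\lceil k/4\rceil$ blocks. For $j\ge2$, the $j$th of these blocks contributes at least $2j$ further positions between $l$ and $i_k$. Hence $i_k-l\ge k^2/16-2$, and
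$$\delta_k:=2^{l-i_k}\le4\cdot2^{-k^2/16}.\tag{4}$$
Put $t_k=\sum_{j>k}\delta_j$ and $\gamma_k=\delta_k-t_k=t_{k-1}-2t_k$. Infinitely many positions lie outside $I_0$, so $t_0<1$ and $\gamma_k>0$. Since $2^jt_j\to0$, telescoping gives
$$\sum_{j>k}2^{j-k-1}\gamma_j=t_k.\tag{5}$$

Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $]-\infty,0]$ and $\theta=1$ on $[1,\infty[$. Let $\mathcal G_k$ be the family of $2^{k-1}$ gaps removed at stage $k$ of the middle-thirds Cantor construction. Define
$$\eta_l(\tau)=(1-t_0)\theta(\tau+1)+\sum_{k\ge1}\gamma_k\sum_{\Gamma\in\mathcal G_k}\theta\big(3^k(\tau-\inf\Gamma)\big).$$
By (4), the series converges uniformly with all its derivatives, and each derivative of $\eta_l$ is bounded independently of $l$. Also $\eta_l=0$ for $\tau\le-1$ and, by (5), $\eta_l=1$ for $\tau\ge1$.

Consider a Cantor point $\tau=\sum_k2\beta_k3^{-k}$, where $\beta_k\in\{0,1\}$. Termwise differentiation gives $\eta_l'(\tau)=0$. For each $k$ with $\beta_k=1$, one gap of stage $k$ and all the gaps within one interval of stage $k$ lie to the left of $\tau$. This lists every gap to the left of $\tau$ exactly once. By (5),
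$$\eta_l(\tau)=1-t_0+\sum_k\beta_k(\gamma_k+t_k)=1-\sum_k(1-\beta_k)\delta_k.\tag{6}$$

On $J_l$, set $\zeta(v)=2^{-l}(1+\eta_l(\tau))$, where $v\mapsto\tau$ is the increasing affine map of $J_l$ onto $[-1,1]$. Extend $\zeta$ by $0$ for $v\le0$ and by $1$ for $v\ge1$. The pieces join smoothly. For each $j$ we have $\zeta^{(j)}=O(l^{2j}2^{-l})$ on $J_l$, which proves (i) and smoothness at zero. Taking $\beta_k=1-\omega_{i_k}$ in (6) proves (ii).

For (A), choose $\theta$ strictly increasing on $[0,1]$ and use the density of the gaps. For (B), choose $\theta=1$ on $[\frac12,\infty[$. A terminal $\omega$ gives a point $\tau$ that is either zero or the right endpoint of a gap. The function $\eta_l$ is constant immediately to the left of $\tau$, so we move $\tau$ slightly to the left. □

The last function encodes an arbitrary continuous graph in smooth convex data. Its construction adapts the series method of Azagra and Ferrera [2]. Let $\chi$ be the smooth function with $\chi(t)=0$ for $t\le0$ and $\chi''(t)=e^{-t-1/t}$ for $t>0$. It is convex, its derivatives of positive order are bounded, and it is an increasing bijection of $[0,\infty[$.

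**Lemma 4.4** For every continuous $\varphi:\mathbb R^q\to\mathbb R$ with compact support, there is a smooth function $g_\varphi$ on $\mathbb R^q\times\mathbb R$ such that

(i) $0\le g_\varphi(u,w)\le\chi(\varphi(u)-w)$;

(ii) $\partial_wg_\varphi<0<\partial_w^2g_\varphi$ when $w<\varphi(u)$, and $g_\varphi(u,w)\to\infty$ as $w\to-\infty$, uniformly in $u$;

(iii) $\frac14\|u\|^2+g_\varphi(u,w)$ is convex.

*Proof* Mollify $\varphi$ and subtract small constants. This gives smooth functions $\varphi_j\le\varphi$, each with bounded derivatives of every order, that converge uniformly to $\varphi$. Put $g_j(u,w)=\chi(\varphi_j(u)-w)$. Its second derivative in a direction $(\dot u,\dot w)$ is at least
$$\chi'(\varphi_j(u)-w)\,\langle\nabla^2\varphi_j(u)\dot u,\dot u\rangle\ge-L_j\|\dot u\|^2$$
for some $L_j>0$. Choose $c_j>0$ with $\sum_jc_j(1+L_j)\le\frac12$, so small that the derivatives of $c_jg_j$ of orders $1,\dots,j$ are bounded by $2^{-j}$.

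Then $g_\varphi=\sum_jc_jg_j$ is smooth and satisfies (i) and (iii). If $w<\varphi(u)$, then $w<\varphi_j(u)$ for some $j$, which gives the strict inequalities in (ii). The limit in (ii) follows from $g_\varphi\ge c_1g_1$. □

## 5 Sharpness of the bound for quasiconvex problems

**Theorem 5.1** Let $m\ge2$, $p\ge3$ and $C=\mathbb R^p_+$. There are a compact box $S\subseteq\mathbb R^m$ and a smooth map $f:\mathbb R^m\to\mathbb R^p$ with quasiconvex components such that

(i) problem (P) is LP well-posed;

(ii) $\dim_H\Sigma=q(m,p)/2$;

(iii) if $m\ge3$ and $p\ge4$, then every $\varepsilon\in\,]0,1]$ admits $x\in D(\varepsilon)$ and $c>0$ satisfying (2). In particular, $]0,1]\subseteq\Sigma$.

*Proof* Let $q=q(m,p)\in\{1,2\}$. We construct an example with $q+1$ variables and $q+2$ criteria. Further criteria are supplied by Remark 4.1. Further variables can range over $[-1,1]$ without entering $f$, which does not affect the argument.

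Take $h$ from Lemma 4.2 and $\zeta$ from Lemma 4.3(A). Put $\varphi=(\zeta|_{[0,1]})^{-1}\circ h$ and $S=[-1,1]^q\times[0,1]$. Define
$$f(u,w)=\Big(u_1,\dots,u_q,\ \ \|u\|^2+g_\varphi(u,w)-A\sum_{j=1}^qu_j,\ \ \zeta(w)\Big),$$
with $A$ so large that $\partial f_{q+1}/\partial u_j<0$ on $S$ for all $j$. The first $q+1$ components are convex. The last is monotone in $w$, and hence quasiconvex.

We claim that
$$\operatorname{Eff}(f,S)=\{(u,w)\in S:w\le\varphi(u)\}.\tag{7}$$
A feasible point with $w>\varphi(u)$ is dominated by $(u,\varphi(u))$. Conversely, let $(u,w)\in S$ with $w\le\varphi(u)$, and suppose that $f(u',w')\le f(u,w)$ with $(u',w')\in S$. Then $u'_j\le u_j$ for all $j$, and $w'\le w$. The choice of $A$ and Lemma 4.4(ii) give
$$f_{q+1}(u',w')\ge f_{q+1}(u,w')\ge f_{q+1}(u,w),$$
with equality throughout only if $(u',w')=(u,w)$. This proves (7). The efficient set is compact, so (i) follows from Lemma 2.1.

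Let $l\ge10$ and $\omega\in\Omega_l$, and take $v$ from Lemma 4.3(ii). Set
$$x=(u^\omega,v)\in S,\qquad y=f(u^\omega,\varphi(u^\omega))\in M,\qquad n=(0,\dots,0,1),$$
and $\varepsilon=2^{1-l}-a^\omega-b^\omega$. Since $\zeta(v)=a^\omega+\varepsilon>h(u^\omega)$, we have $v>\varphi(u^\omega)$ and $g_\varphi(u^\omega,v)=0$. Thus $f(x)=y+\varepsilon n$. Also $f'(x)^Tn=0$, because $\zeta'(v)=0$.

For an efficient point $(u',w')$ and $y'=f(u',w')$, (7) and Lemma 4.2 give
$$\langle n,y'-y\rangle=\zeta(w')-a^\omega\le h(u')-a^\omega\le128\|u'-u^\omega\|^2\le128\|y'-y\|^2.$$
As $\varepsilon\le2^{-9}$, Lemma 4.1 applies with $K=128$. It does so at every point of $\bigcup_{l\ge10}E_l$.

Finally, multiply $f$ by $2^9$. By Remark 4.1, estimate (2) then holds at every point of $\bigcup_{l\ge10}2^9E_l$. For $q=2$ this set is $]0,1]$. For $q=1$ it has dimension at least $1/2$, and Theorem 3.1 supplies the matching upper bound. □

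Together with Corollary 3.1, this yields a dichotomy.

**Corollary 5.1** For positive integers $m$ and $p$, the following are equivalent:

(i) $p\le3$ or $m\le2$;

(ii) for every LP well-posed problem with smooth $f:\mathbb R^m\to\mathbb R^p$, polyhedral $S$ and any ordering cone, $D$ is Lipschitz near almost every sufficiently small tolerance;

(iii) for every LP well-posed problem on a box in $\mathbb R^m$ with $p$ smooth quasiconvex criteria and $C=\mathbb R^p_+$, the map $D$ is Lipschitz near at least one point of $]0,1]$.

## 6 A strictly convex problem with a dense set of discontinuities

With one more variable, all criteria can be made strictly convex, the constraints can be removed, and continuity itself fails. In particular, strong convexity in Remark 3.1 cannot be weakened to strict convexity and coercivity.

**Theorem 6.1** Let $m,p\ge4$, $S=\mathbb R^m$ and $C=\mathbb R^p_+$. There is a map $f$ with smooth, strictly convex, coercive components such that

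(i) problem (P) is LP well-posed;

(ii) every $\varepsilon\in\,]0,1]$ admits $x\in D(\varepsilon)$ and $c>0$ satisfying (2);

(iii) $D$ fails to be lower semicontinuous at every dyadic rational in $]0,1]$.

*Proof* By Remark 4.1 we may take $p=4$. We use Sect. 4 with $q=2$, and write $x=(u,w,v,z)\in\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R^{m-4}$.

*Step 1: the objective.* Take $h$ from Lemma 4.2 and $\zeta$ from Lemma 4.3(B). Put
$$\varphi=(\chi|_{[0,\infty[})^{-1}\circ h,\qquad H(u,w)=g_\varphi(u,w)+g_{-\varphi}(u,-w).$$
By Lemma 4.4, $H$ is nonnegative, vanishes exactly when $w=\varphi(u)$, and is strictly convex in $w$. It tends to infinity as $|w|\to\infty$, uniformly in $u$. Moreover, $\frac12\|u\|^2+H$ is convex and
$$H(u,0)\le h(u).\tag{8}$$

Define a smooth function $T$ by $T(0)=T'(0)=0$ and $T''(v)=K_0v^{-4}2^{-1/|v|}$ for $v\ne0$. By Lemma 4.3(i), we can fix $K_0>0$ so that $T''\ge2|\zeta''|$ everywhere. Then $T$ is nonnegative, strictly convex and coercive, and $\frac12T+\zeta$ is convex. Two applications of l'Hôpital's rule show that $T(v)2^{1/v}\to K_0/(\ln2)^2$ as $v\downarrow0$. Hence, for some $K_1>0$ and all $l$,
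$$T(v)\le K_12^{-l}\qquad(v\in J_l).\tag{9}$$

Set
$$\Phi(x)=\|u\|^2+H(u,w)+T(v)+\|z\|^2,\qquad \Psi(x)=\chi(w)+\zeta(v).$$
The function $\|u\|^2+H$ is strictly convex. Indeed, along a line on which $u$ varies it is the sum of a convex function and the strictly convex function $\frac12\|u\|^2$, and for fixed $u$ it is strictly convex in $w$. Thus $\Phi$ is strictly convex. The function $\frac12\Phi+\Psi$ is convex and nonnegative.

Put $\kappa=3K_1+7$ and $A=3\kappa+1$, and define
$$f_1=u_1+\frac{\Phi}{A},\qquad f_2=u_2+\frac{\Phi}{A},\qquad f_3=\Phi-A(u_1+u_2),\qquad f_4=f_3-f_1+\Psi.$$
Up to linear functions of $u$, the first three criteria are positive multiples of $\Phi$, and the fourth is $(\frac12-\frac1A)\Phi+(\frac12\Phi+\Psi)$. All four are therefore smooth, strictly convex and coercive.

With $N=(1,0,-1,1)$, we have
$$3\Phi=Af_1+Af_2+f_3,\qquad u_j=f_j-\Phi/A,\qquad \Psi=\langle N,f\rangle.\tag{10}$$
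Hence $f=\Lambda(u,\Phi,\Psi)$ for an invertible linear map $\Lambda$ of $\mathbb R^4$. By (10),
$$\Lambda^{-1}N=(\xi,\kappa,3),\qquad\text{where }\xi=(1-\kappa/A,\,-\kappa/A).\tag{11}$$

*Step 2: the minimal values.* By separation, every efficient solution minimizes a convex combination of the criteria. Conversely, each such combination has a unique minimizer, which is therefore efficient. The set of these minimizers is closed, because the simplex of weights is compact. It is bounded, because each of its points satisfies $\min_if_i(x)\le\max_if_i(0)$. Lemma 2.1 now proves (i).

At the point $(u,\varphi(u),0,0)$ we have $\Phi=\|u\|^2$ and $\Psi=h(u)$. This point dominates every point with the same $u$ and with $\Psi>h(u)$. Consequently,
$$\Psi(x)\le h(u)\qquad\text{for every efficient }x=(u,w,v,z).\tag{12}$$

Let $\omega\in\Omega_l$. In what follows, "large $l$" refers to a bound independent of $\omega$. The point $(u^\omega,\varphi(u^\omega),0,0)$ minimizes $\Phi-2\langle u^\omega,u\rangle$. By (10), this function is a linear combination of $f_1,f_2,f_3$ whose coefficients tend to $(A/3,A/3,1/3)$ as $u^\omega\to0$. For large $l$ they are positive by Lemma 4.2(ii), and so
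$$y:=\Lambda(u^\omega,\|u^\omega\|^2,a^\omega)\in M.$$
For any $y'=\Lambda(u',\Phi',\Psi')\in M$, (10) and (12) give
$$\langle N,y'-y\rangle=\Psi'-a^\omega\le h(u')-a^\omega\le128\|\Lambda^{-1}\|^2\|y'-y\|^2.\tag{13}$$
Thus Lemma 4.1(ii) holds with $n=N/\sqrt3$ and a constant $K$ independent of $l$ and $\omega$. If $\omega$ is terminal, the first inequality in (13) and Lemma 4.2(iii) show that $y$ is a local maximizer of $\langle n,\cdot\rangle$ on $M$.

*Step 3: a value of $f$ on the ray from $y$ in direction $N$.* Put
$$\rho=\tfrac13(2^{1-l}-a^\omega-b^\omega)\in\big[\tfrac13 2^{-l},\tfrac13 2^{1-l}\big],\qquad u=u^\omega+\rho\xi,$$
and take $v\in J_l$ from Lemma 4.3(ii), chosen as in (B) when $\omega$ is terminal. For every $w\le0$, the point $x=(u,w,v,0)$ satisfies $\Psi(x)=\zeta(v)=a^\omega+3\rho$. By (11), it satisfies $f(x)=y+\rho N$ as soon as $\Phi(x)=\|u^\omega\|^2+\rho\kappa$. This last equation reads
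$$H(u,w)+T(v)=\rho\big(\kappa-2\langle u^\omega,\xi\rangle-\rho\|\xi\|^2\big).\tag{14}$$
For large $l$, the right side is at least $\rho(\kappa-1)\ge(K_1+2)2^{-l}$. At $w=0$, by (8), (9) and Lemma 4.2(i), the left side is at most
$$a^\omega+128\rho^2\|\xi\|^2+K_12^{-l}\le(K_1+2)2^{-l},$$
again for large $l$. The left side tends to infinity as $w\to-\infty$. Hence (14) has a solution $w\le0$.

*Step 4: conclusion.* For this point $x$ we have $f(x)=y+\varepsilon n$ with $\varepsilon=\sqrt3\rho$, and $2K\varepsilon<1$ for large $l$. Since $\chi'(w)=\zeta'(v)=0$,
$$f'(x)^Tn=\nabla\Psi(x)/\sqrt3=0.$$
Conditions (i)–(iii) of Lemma 4.1 are satisfied. If $\omega$ is terminal, then $\zeta$ is constant near $v$ and $\chi\ge0=\chi(w)$. So $x$ is a local minimizer of $\Psi$, and condition (iv) holds as well.

Fix $l_0$ such that all these statements hold for $l\ge l_0$, and multiply $f$ by $\sqrt3\,2^{l_0}$. By Remark 4.1, the tolerances obtained are exactly the points of
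$$\bigcup_{l\ge l_0}2^{l_0}E_l=\,]0,2].$$
Every dyadic rational in $]0,2[$ comes from a terminal sequence. Lemma 4.1 gives (ii) and (iii). □

**Remark 6.1** When $M$ is closed, lower semicontinuity can fail at only countably many tolerances. Indeed, $D$ is lower semicontinuous wherever all the monotone functions $\varepsilon\mapsto d(x,D(\varepsilon))$, $x\in\mathbb Q^m$, are continuous. The countable dense set in Theorem 6.1(iii) therefore cannot be replaced by an uncountable one.

**Remark 6.2** The example depends on the use in [12] of a ball around the minimal values. Define $D^-$ like $D$, but with the condition $f(x)\in M+B(0,\varepsilon)-C$. Suppose that $S$ and the criteria are convex, $C=\mathbb R^p_+$, and $D^-(\varepsilon)$ is bounded. If $x\in D^-(\varepsilon)$ corresponds to the efficient solution $\bar x$, convexity gives $\bar x+(\varepsilon'/\varepsilon)(x-\bar x)\in D^-(\varepsilon')$ for $0\le\varepsilon'<\varepsilon$. Hence
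$$d(x,D^-(\varepsilon'))\le\frac{\varepsilon-\varepsilon'}{\varepsilon}\operatorname{diam}D^-(\varepsilon).$$
The familiar scalar argument (compare [1]) thus survives for this one-sided map.

## 7 Conclusions

For smooth LP well-posed problems on polyhedra, the largest Hausdorff dimension of the set of singular tolerances is exactly $q(m,p)/2$, and quasiconvex problems attain it. With at most three criteria or at most two variables, the upper semicontinuity established in [12] is accompanied by local Lipschitz continuity at almost every small tolerance. In all other dimensions, LP well-posedness does not imply local Lipschitz continuity at even one tolerance in $]0,1]$. For $m,p\ge4$, it does not imply continuity on any subinterval, even for smooth, strictly convex, coercive criteria without constraints.

Two questions are not settled here. Our example with three variables has one criterion that is only quasiconvex, and we do not know whether $\Sigma$ can have positive measure for a smooth convex problem on a polyhedron in $\mathbb R^3$. It would also be useful to find the sharp form of Theorem 3.1 for objectives of class $C^k$.
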